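\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal rates of asymptotic regularity for the composition of two mappings in uniformly convex hyperbolic spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\rule[8 true pt]{\linewidth}{.5 true pt}
\noindent{\footnotesize {\em Abstract:} We extend the asymptotic regularity theorem for the composition of two firmly nonexpansive mappings without common fixed points from CAT$(0)$ spaces to all hyperbolic spaces with a monotone modulus of uniform convexity. The rate is the reciprocal of this modulus, which is optimal up to absolute constants. The result also covers averaged mappings and compositions without fixed points.}\\

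\noindent\rule[8 true pt]{\linewidth}{.5 true pt}

\section{Introduction}

This paper builds on a theorem of Kohlenbach, L\'opez-Acedo and Nicolae \cite{KLN} about the iteration
\begin{equation}\label{it}
y_n:=T_1x_n,\qquad x_{n+1}:=T_2y_n\qquad(n\in\N),
\end{equation}
where $T_1$ and $T_2$ are firmly nonexpansive. Alternating projections and the alternating use of two resolvents \cite{BCR,Ban} are of this form. In these applications $T_1$ and $T_2$ often have no common fixed point, although $S:=T_2\circ T_1$ has a fixed point. Ariza-Ruiz, L\'opez-Acedo and Nicolae \cite{ALN} showed that in a CAT$(0)$ space the latter condition suffices for asymptotic regularity, that is, for $d(x_n,x_{n+1})\to0$. They only need a consequence of firm nonexpansivity called property $(P_2)$. The quantitative version \cite[Theorem 3.1]{KLN} says that if $u\in\Fix(S)$ and $2d(x_0,u)\le b$, then $d(x_n,x_{n+1})\le\eps$ for
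\begin{equation}\label{old}
n\ge k\left\lceil\frac{2b(1+2^k)}{\eps}\right\rceil+1,\qquad k=\left\lceil\frac{2b}{\eps}\right\rceil .
\end{equation}
Such a bound on $n$ is called a rate of asymptotic regularity.

The results on this problem that we know of rely on one of three assumptions. The first is a linear structure. In uniformly convex Banach spaces, firmly nonexpansive mappings are strongly nonexpansive in the sense of Bruck and Reich \cite{BR}, and this class is closed under composition. Kohlenbach \cite{K16} developed the quantitative form of that theory; see \cite{K19,Sip} for further results in Hilbert spaces and \cite{BS} for products of linear projections. The second is a common fixed point, in the presence of which uniformly convex geodesic spaces can be treated \cite{ALN,K16,BLL}. The third is the quadrilateral inequality of CAT$(0)$ spaces, on which \eqref{old} rests. In CAT$(0)$ spaces quadratic rates are known for two resolvents of convex functions \cite{Ban,ALN} and for two metric projections \cite{LP}. However, Lytchak and Petrunin \cite{LP} showed that a composition of three projections onto compact convex sets need not be asymptotically regular. So the argument of Bruck and Reich cannot be transferred to geodesic spaces.

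Here we remove all three assumptions. Let $X$ be a hyperbolic space with a monotone modulus of uniform convexity $\eta$, let $T_1,T_2$ be firmly nonexpansive and let $b$ be as above. We prove that for $0<\eps<b$,
\begin{equation}\label{new}
n\ge\frac{4}{\eta\left(4b,\frac{\eps}{48b}\right)}\quad\Longrightarrow\quad d(y_n,y_{n+1})\le d(x_n,x_{n+1})\le\eps .
\end{equation}
To our knowledge, even the convergence $d(x_n,x_{n+1})\to0$ is new in this generality. For a modulus of power type $p$, the rate is of order $(b/\eps)^p$.

We deduce \eqref{new} in Section 3 from a theorem which holds in every hyperbolic space. It concerns a class of mappings defined through midpoints, which in normed spaces is exactly the class of Bruck and Reich. The theorem needs no fixed point of $S$: in general $d(x_n,x_{n+1})$ tends to the minimal displacement of $S$. It also applies to averaged mappings in uniformly convex spaces and to $\alpha$-firmly nonexpansive mappings in CAT$(0)$ spaces. In particular, it contains \cite[Theorem 3.1]{KLN} with a quadratic rate in place of \eqref{old}. Section 4 shows that \eqref{new} is optimal up to the values of the numerical constants, which we have not tried to optimize, and discusses the need for the hypotheses.

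\section{Preliminaries}

\subsection{Hyperbolic spaces}

We use Kohlenbach's notion of a {\it hyperbolic space} \cite{K05}, also called a $W$-hyperbolic space. This is a metric space $(X,d)$ with a mapping $W:X\times X\times[0,1]\to X$ such that
\begin{itemize}
\item[(W1)] $d(z,W(x,y,t))\le(1-t)d(z,x)+td(z,y)$,
\item[(W2)] $d(W(x,y,t),W(x,y,s))=|t-s|\,d(x,y)$,
\item[(W3)] $W(x,y,t)=W(y,x,1-t)$,
\item[(W4)] $d(W(x,z,t),W(y,w,t))\le(1-t)d(x,y)+td(z,w)$.
\end{itemize}
All spaces are assumed to have more than one point, and $\N=\{0,1,\dots\}$. We write $(1-t)x+ty$ for $W(x,y,t)$ and $m(x,y)$ for $W(x,y,1/2)$. Then
\begin{equation}\label{mid}
m(x,y)=m(y,x),\qquad d(m(x,y),m(x,z))\le\tfrac12d(y,z).
\end{equation}

A {\it modulus of uniform convexity} is a function $\eta:(0,\infty)\times(0,2]\to(0,1]$ such that
\[
d(o,x)\le r,\quad d(o,y)\le r,\quad d(x,y)\ge\theta r
\]
together imply $d(o,m(x,y))\le(1-\eta(r,\theta))r$. It is {\it monotone} if it is nonincreasing in $r$. A hyperbolic space with a monotone modulus is called {\it $UCW$-hyperbolic} \cite{Leu,ALL}. Such a space is a Busemann space (see \cite[Section 2]{ALL}): geodesics are unique, and
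\begin{equation}\label{bus}
t\mapsto d((1-t)x+tx',(1-t)y+ty')\quad\text{is convex on }[0,1].
\end{equation}

CAT$(0)$ spaces are the hyperbolic spaces in which
\begin{equation}\label{CN}
d(o,m(x,y))^2\le\tfrac12d(o,x)^2+\tfrac12d(o,y)^2-\tfrac14d(x,y)^2 .
\end{equation}
Every quadruple $(v_1,v_2,v_3,v_4)$ in a CAT$(0)$ space satisfies Reshetnyak's quadrilateral inequality (see \cite[Section 2]{ALN})
\begin{equation}\label{quad}
d(v_1,v_3)^2+d(v_2,v_4)^2\le d(v_1,v_2)^2+d(v_3,v_4)^2+2d(v_2,v_3)d(v_4,v_1).
\end{equation}

Uniformly convex normed spaces and CAT$(0)$ spaces are $UCW$-hyperbolic. Examples which in general belong to neither class are the $\ell_p$-products of CAT$(0)$ spaces with $2<p<\infty$. Indeed, \eqref{CN} implies
\[
d(o,m(x,y))^p+2^{-p}d(x,y)^p\le\tfrac12d(o,x)^p+\tfrac12d(o,y)^p,
\]
and summing over the factors gives the modulus $\eta(r,\theta)=\theta^p/(p2^p)$.

\subsection{Firmly nonexpansive mappings}

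The following notions go back to Bruck \cite{Bru} and to Baillon, Bruck and Reich \cite{BBR}. For the geodesic setting see \cite{ALL,Nic}.

\begin{definition}
Let $C$ be a subset of a hyperbolic space $X$ and $\lambda\in(0,1)$. A mapping $T:C\to X$ is {\em $\lambda$-firmly nonexpansive} if
\[
d(Tx,Ty)\le d((1-\lambda)x+\lambda Tx,(1-\lambda)y+\lambda Ty)\qquad(x,y\in C),
\]
and {\em firmly nonexpansive} if this holds for every $\lambda\in(0,1)$. It is {\em $\lambda$-averaged} if $Tx=(1-\lambda)x+\lambda Ux$ for some nonexpansive $U:C\to X$.
\end{definition}

By (W4), all these mappings are nonexpansive. In CAT$(0)$ spaces we also consider the class studied by B\"erd\"ellima, Lauster and Luke \cite{BLL}.

\begin{definition}
Let $C$ be a subset of a CAT$(0)$ space $X$ and $\alpha\in(0,1)$. A mapping $T:C\to X$ is {\em $\alpha$-firmly nonexpansive in the sense of \cite{BLL}} if
\[
d(Tx,Ty)^2+\frac{1-\alpha}{\alpha}D_T(x,y)\le d(x,y)^2\qquad(x,y\in C),
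\]
where
\begin{align*}
D_T(x,y):={}&d(x,y)^2+d(Tx,Ty)^2+d(x,Tx)^2+d(y,Ty)^2\\
&-d(x,Ty)^2-d(y,Tx)^2 .
\end{align*}
\end{definition}

The case $\alpha=1/2$ is exactly property $(P_2)$ of \cite{ALN,KLN}.

\subsection{Strongly nonexpansive mappings}

The definition of Bruck and Reich \cite{BR} involves $\|(x-y)-(Tx-Ty)\|$, which measures how far $x,Tx,Ty,y$ are from forming a parallelogram. The diagonals of a parallelogram have the same midpoint, and the segment joining the midpoints of two opposite sides is as long as the other two sides. For $T:C\to X$ in a hyperbolic space we therefore put
\begin{align*}
\Delta_T(x,y):=\max\big\{&2d(m(x,Ty),m(Tx,y)),\\
&d(Tx,Ty)-d(m(x,Tx),m(y,Ty))\big\}.
\end{align*}
In a normed space the first entry equals $\|(x-y)-(Tx-Ty)\|$ and dominates the second. Hence the next definition agrees there with that of \cite{BR}.

\begin{definition}
A nonexpansive mapping $T:C\to X$ is {\em strongly nonexpansive} if $\Delta_T(u_n,v_n)\to0$ whenever $(d(u_n,v_n))$ is bounded and $d(u_n,v_n)-d(Tu_n,Tv_n)\to0$. A {\em modulus} for $T$ is a function $L:(0,1/2]\times(0,\infty)^2\to[1,\infty)$ such that
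\begin{equation}\label{mod}
\Delta_T(x,y)\le\theta\max\{d(x,y),\eps\}+L(\theta,\eps,B)\big(d(x,y)-d(Tx,Ty)\big)
\end{equation}
for all $\theta,\eps,B$ and all $x,y\in C$ with $d(x,y)\le B$.
\end{definition}

This is a variant of the moduli introduced for normed spaces in \cite{K16}. A nonexpansive mapping with a modulus is clearly strongly nonexpansive. Conversely, let $T$ be strongly nonexpansive and fix $\theta,\eps,B$. There is $\omega>0$ such that $d(x,y)\le B$ and $d(x,y)-d(Tx,Ty)<\omega$ imply $\Delta_T(x,y)\le\theta\eps$. Since $\Delta_T(x,y)\le2d(x,y)$ by \eqref{mid}, we may take $L(\theta,\eps,B)=\max\{1,2B/\omega\}$. Taking a maximum, any two strongly nonexpansive mappings have a common modulus.

\section{Rate of asymptotic regularity}

Throughout this section $C_1,C_2$ are nonempty subsets of a hyperbolic space $X$, the mappings $T_1:C_1\to C_2$ and $T_2:C_2\to C_1$ are nonexpansive, $S:=T_2\circ T_1$ and $x_0\in C_1$. The rates are expressed through numbers $b>0$ and $\tau\ge0$ such that
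\begin{equation}\label{growth}
d(x_0,S^kx_0)\le b+k\tau\qquad(k\in\N).
\end{equation}
By the triangle inequality, \eqref{growth} holds if some $u\in C_1$ satisfies $2d(x_0,u)\le b$ and $d(u,Su)\le\tau$. In particular, one can take $\tau=0$ if $S$ has a fixed point or, more generally, bounded orbits.

\begin{theorem}\label{main}
Let $T_1,T_2$ be strongly nonexpansive with common modulus $L$ and suppose that \eqref{growth} holds. Then the sequences given by \eqref{it} satisfy
\[
\forall\eps>0\ \forall n\ge\Phi(\eps,b,\tau,L)\ \big(d(y_n,y_{n+1})\le d(x_n,x_{n+1})\le\tau+\eps\big),
\]
where $\Phi(\eps,b,\tau,L):=0$ if $\eps\ge b$, and otherwise
\[
\Phi(\eps,b,\tau,L):=\left\lceil\frac{2L(\theta,\eps,B)}{\theta}\right\rceil,\qquad
B:=4b\left(1+\frac\tau\eps\right),\qquad\theta:=\frac{\eps}{12B}.
\]
\end{theorem}

As in \cite{RS,ALN,KLN}, we compare the length of one step with the distance covered in many steps. The new ingredient is a chain of midpoints which takes us from $k$ steps directly to $2k$ steps.

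\begin{proof}
Put $z_{2n}:=x_n$ and $z_{2n+1}:=y_n$. Let $V_n:=T_1$ for even $n$ and $V_n:=T_2$ for odd $n$, so that $z_{n+1}=V_nz_n$. For $n\in\N$ and $k\ge1$ define
\[
r_{n,k}:=d(z_n,z_{n+2k}),\qquad e_{n,k}:=\Delta_{V_n}(z_n,z_{n+2k}).
\]
Since $V_{n+2k}=V_n$, nonexpansivity, the triangle inequality and \eqref{growth} give
\begin{equation}\label{basic}
r_{n+1,k}\le r_{n,k},\qquad r_{n,k}\le kr_{n,1},\qquad r_{n,k}\le b+k\tau .
\end{equation}
Note that $d(y_n,y_{n+1})=r_{2n+1,1}\le r_{2n,1}=d(x_n,x_{n+1})$. The case $\eps\ge b$ follows from \eqref{basic}. From now on let $\eps<b$, and write $L$ for $L(\theta,\eps,B)$.

\medskip
\noindent{\it Step 1: doubling.} We claim that for all $n\in\N$ and $k\ge1$,
\begin{equation}\label{double}
2r_{n+1,k}\le r_{n+1,2k}+2e_{n,k}+\sum_{j=1}^{2k}e_{n+2k-j,\,j}.
\end{equation}
Consider the points
\[
P:=m(z_n,z_{n+1}),\qquad M_j:=m(z_{n+2k-j},z_{n+2k+j+1})\quad(0\le j\le2k).
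\]
The second entry in the definition of $e_{n,k}$ gives
\[
r_{n+1,k}\le d(P,M_0)+e_{n,k}.
\]
For $1\le j\le2k$ take $x=z_{n+2k-j}$, $y=z_{n+2k+j}$ and $T=V_{n+2k-j}$. Then $m(x,Ty)=M_j$ and $m(Tx,y)=M_{j-1}$, so the first entry of $\Delta_T(x,y)$ gives
\[
2d(M_j,M_{j-1})\le e_{n+2k-j,\,j}.
\]
Finally, $M_{2k}=m(z_n,z_{n+4k+1})$, so \eqref{mid} gives
\[
2d(P,M_{2k})\le d(z_{n+1},z_{n+4k+1})=r_{n+1,2k}.
\]
The triangle inequality along $P,M_{2k},M_{2k-1},\dots,M_0$ now proves \eqref{double}.

\medskip
\noindent{\it Step 2: averaging.} Let $n_0\in\N$, $R\ge\eps$ and $K=2^s$ with $s\in\N$ satisfy $r_{n_0,1}\le R$ and $KR\le B$. We claim that for every integer $N\ge1$,
\begin{equation}\label{block}
r_{n_0+N,1}\le\tau+\frac bK+\frac32B\left(\theta+\frac LN\right).
\end{equation}
For $n\ge n_0$ and $1\le j\le K$ we have $\max\{r_{n,j},\eps\}\le jR\le B$. Thus \eqref{mod} yields
\[
e_{n,j}\le\theta jR+L(r_{n,j}-r_{n+1,j}).
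\]
Put $\sigma:=R(\theta+L/N)$. By telescoping,
\begin{equation}\label{avg}
\frac1N\sum_{n=n'}^{n'+N-1}e_{n,j}\le j\sigma\qquad(n'\ge n_0,\ 1\le j\le K).
\end{equation}
Let
\[
A_k:=\frac1{kN}\sum_{n=n_0}^{n_0+N-1}r_{n+1,k}.
\]
For $2k\le K$, average \eqref{double} over $n_0\le n<n_0+N$ and divide by $2k$. Using \eqref{avg} with $n'=n_0$ and with $n'=n_0+2k-j$, we obtain
\[
A_k\le A_{2k}+\sigma+\frac{\sigma}{2k}\sum_{j=1}^{2k}j=A_{2k}+\left(k+\frac32\right)\sigma .
\]
Add these inequalities for $k=1,2,4,\dots,K/2$. Since $3s\le2^s+2$ for all $s\in\N$,
\[
A_1\le A_K+\left(K-1+\frac{3s}2\right)\sigma\le A_K+\frac32K\sigma .
\]
By \eqref{basic}, $r_{n_0+N,1}\le A_1$ and $A_K\le\tau+b/K$. As $KR\le B$, this proves \eqref{block}.

\medskip
\noindent{\it Step 3: halving the excess over $\tau$.} Put $\rho_i:=2^{-i}b$, and let $I\ge1$ be the least index with $\rho_I\le\eps$. For $i<I$ we have $L\eps/(\theta\rho_i)=12LB/\rho_i\ge1$, and hence
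\[
N_i:=\left\lceil\frac{L\eps}{\theta\rho_i}\right\rceil\le\frac{2L\eps}{\theta\rho_i}.
\]
Let $\nu_0:=0$ and $\nu_{i+1}:=\nu_i+N_i$. We show by induction that $r_{\nu_i,1}\le\tau+\rho_i$ for $0\le i\le I$. For $i=0$ this is part of \eqref{basic}. Suppose it holds for some $i<I$, and take
\[
n_0=\nu_i,\qquad R=\tau+\rho_i,\qquad K=2^{i+2}=\frac{4b}{\rho_i},\qquad N=N_i .
\]
Since $\rho_i>\eps$, we have $R\ge\eps$, $KR=4b(1+\tau/\rho_i)\le B$ and $\theta+L/N\le2\theta\rho_i/\eps$. So \eqref{block} gives
\[
r_{\nu_{i+1},1}\le\tau+\frac{\rho_i}4+\frac{3B\theta\rho_i}{\eps}=\tau+\frac{\rho_i}2,
\]
which completes the induction. Moreover, $\sum_{i<I}\eps/\rho_i<2\eps/\rho_{I-1}<2$, so that $\nu_I\le4L/\theta$. If $n\ge\Phi(\eps,b,\tau,L)$, then $2n\ge\nu_I$ and $r_{2n,1}\le r_{\nu_I,1}\le\tau+\eps$.
\end{proof}

For a single firmly nonexpansive mapping, the following identity is due to Reich and Shafrir \cite{RS} in Banach spaces, and was extended to hyperbolic spaces in \cite{ALL}.

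\begin{corollary}\label{displ}
If $T_1,T_2$ are strongly nonexpansive, then
\[
\lim_{n\to\infty}d(x_n,x_{n+1})=\inf_{u\in C_1}d(u,Su)=\lim_{n\to\infty}\frac{d(x_0,x_n)}n .
\]
\end{corollary}

\begin{proof}
The first limit exists by monotonicity. The second, say $\tau_0$, exists by subadditivity. The observation after \eqref{growth} gives $\tau_0\le\inf_ud(u,Su)$, and clearly $\inf_ud(u,Su)\le\lim_nd(x_n,x_{n+1})$. For each $\tau>\tau_0$, \eqref{growth} holds with some $b$, so $\lim_nd(x_n,x_{n+1})\le\tau$ by Theorem \ref{main}.
\end{proof}

We now compute moduli for the mappings of Section 2.2. The first lemma takes the place of a familiar fact about normed spaces, namely that the optimal modulus of convexity divided by its argument is nondecreasing.

\begin{lemma}\label{uc}
Let $X$ be $UCW$-hyperbolic with monotone modulus $\eta$, and let $B>0$ and $\theta\in(0,1]$. Then $\eta(B,\theta)\le\theta/2$. Moreover, if $0<r\le B$, $d(o,v)\le r$, $d(o,w)\le r$ and $d(v,w)\ge\theta r$, then
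\[
d(v,w)\le\frac{2\theta}{\eta(B,\theta)}\big(r-d(o,m(v,w))\big).
\]
\end{lemma}

\begin{proof}
Write $\eta_0:=\eta(B,\theta)$. Choose a segment $[z,x]$ of length $s_0\in(0,B]$ and the point $y$ on it with $d(x,y)=\theta s_0$. Then $d(z,m(x,y))=(1-\theta/2)s_0$, so $\eta_0\le\eta(s_0,\theta)\le\theta/2$.

For the second claim put $c:=m(v,w)$, $\ell:=d(v,w)\le2r$, $\xi:=r-d(o,c)\in[0,r]$ and $t:=\theta r/\ell\in(0,1]$. The points $v':=(1-t)c+tv$ and $w':=(1-t)c+tw$ have midpoint $c$, and $d(v',w')=\theta r$. By (W1), their distances from $o$ are at most $s:=d(o,c)+t\xi\in(0,r]$. Hence $d(o,c)\le(1-\eta(s,\theta))s\le(1-\eta_0)s$, and so
\[
t\xi\ge\eta_0s\ge\eta_0(r-\xi).
\]
Multiplying by $\ell/(\eta_0r)$ gives $\theta\xi/\eta_0\ge\ell-2\xi$. Since $2\le\theta/\eta_0$, we conclude that $\ell\le2\theta\xi/\eta_0$.
\end{proof}

In the next two proofs we fix $x,y\in C$ and use the abbreviations
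\begin{gather*}
\bar x:=m(x,Tx),\quad\bar y:=m(y,Ty),\quad v:=m(x,Ty),\quad w:=m(Tx,y),\\
a:=d(x,y),\qquad a':=d(Tx,Ty),\qquad h:=d(\bar x,\bar y).
\end{gather*}
Thus $\Delta_T(x,y)=\max\{2d(v,w),a'-h\}$.

\begin{lemma}\label{modUCW}
Let $X$ be $UCW$-hyperbolic with monotone modulus $\eta$, $C\subseteq X$ and $T:C\to X$. Then $T$ is strongly nonexpansive with modulus
\[
L(\theta,\eps,B)=\frac{2\kappa\theta}{\eta(B,\theta)}
\]
in each of the following cases:
\begin{itemize}
\item[(i)] $T$ is firmly nonexpansive and $\kappa=1$;
\item[(ii)] $T$ is $\lambda$-firmly nonexpansive and $\kappa=\max\{1,1/(2\lambda)\}$;
\item[(iii)] $T$ is $\lambda$-averaged and $\kappa=1/(1-\lambda)$.
\end{itemize}
\end{lemma}

\begin{proof}
We first check that
\begin{equation}\label{kappa}
a-h\le\kappa(a-a').
\end{equation}
Case (i) follows from (ii) with $\lambda=1/2$. In case (ii), let $\varphi$ be the convex function \eqref{bus} with $x'=Tx$ and $y'=Ty$. Then $\varphi(0)=a$, $\varphi(1/2)=h$ and $\varphi(1)=a'\le\varphi(\lambda)$. If $\lambda\ge1/2$, convexity gives $h\ge a'$. If $\lambda<1/2$, it gives $a'\le(1-2\lambda)a+2\lambda h$. Either way \eqref{kappa} holds. In case (iii), take $x'=Ux$ and $y'=Uy$ instead. Then $\varphi(\lambda/2)=h$, $\varphi(\lambda)=a'$ and $\varphi(1)\le a$. Hence $a'\le\mu h+(1-\mu)a$ with $\mu=(1-\lambda)/(1-\lambda/2)\ge1-\lambda$, and \eqref{kappa} follows.

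Write $L=L(\theta,\eps,B)$. By Lemma \ref{uc}, $L\ge4\kappa\ge1$. To prove \eqref{mod} we may assume $0<a\le B$. From \eqref{kappa} we get $a'-h\le a-h\le L(a-a')$. It remains to bound $2d(v,w)$ when $2d(v,w)>\theta a$. By \eqref{mid}, both $v$ and $w$ lie within $a/2$ of $\bar x$ and within $a/2$ of $\bar y$. Apply Lemma \ref{uc} with $r=a/2$, once for $o=\bar x$ and once for $o=\bar y$, and add. With $c=m(v,w)$ this gives
\[
2d(v,w)\le\frac{2\theta}{\eta(B,\theta)}\big(a-d(\bar x,c)-d(c,\bar y)\big)\le\frac{2\theta}{\eta(B,\theta)}(a-h)\le L(a-a').\qedhere
\]
\end{proof}

\begin{lemma}\label{modCAT}
Let $X$ be a CAT$(0)$ space and $C\subseteq X$. Every $T:C\to X$ satisfies $\Delta_T(x,y)^2\le D_T(x,y)$. If $T$ is $\alpha$-firmly nonexpansive in the sense of {\rm\cite{BLL}}, then it is strongly nonexpansive with modulus $L(\theta,\eps,B)=\kappa/(2\theta)$, where $\kappa=\max\{1,\alpha/(1-\alpha)\}$.
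\end{lemma}

\begin{proof}
Applying \eqref{CN} first to the midpoint $v$ and then to the midpoint $w$ gives $4d(v,w)^2\le D_T(x,y)$.

Next put $Q:=\frac14\big(d(x,Tx)^2+d(y,Ty)^2\big)$. We apply \eqref{quad} to the quadruples $(x,\bar x,\bar y,y)$, $(Tx,\bar x,\bar y,Ty)$, $(x,\bar x,Ty,\bar y)$ and $(Tx,\bar x,y,\bar y)$, using $2st\le s^2+t^2$ for the last two:
\begin{align*}
d(x,\bar y)^2+d(\bar x,y)^2&\le Q+2ah,\\
d(Tx,\bar y)^2+d(\bar x,Ty)^2&\le Q+2a'h,\\
d(x,Ty)^2+h^2&\le Q+d(\bar x,Ty)^2+d(x,\bar y)^2,\\
d(Tx,y)^2+h^2&\le Q+d(\bar x,y)^2+d(Tx,\bar y)^2 .
\end{align*}
The sum of these inequalities is $d(x,Ty)^2+d(Tx,y)^2+2h^2\le4Q+2h(a+a')$. Equivalently,
\[
(a-h)^2+(a'-h)^2\le D_T(x,y).
\]
This proves the first claim and shows that $D_T\ge0$. So an $\alpha$-firmly nonexpansive $T$ is nonexpansive, and
\[
\Delta_T(x,y)\le\sqrt{\kappa(a^2-a'^2)}\le\sqrt{2\kappa a(a-a')}\le\theta a+\frac{\kappa}{2\theta}(a-a').\qedhere
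\]
\end{proof}

\begin{theorem}\label{rates}
Suppose that \eqref{growth} holds with $\tau=0$, for instance that $2d(x_0,u)\le b$ for some $u\in\Fix(S)$. Then the sequences given by \eqref{it} satisfy
\[
\forall\eps\in(0,b)\ \forall n\ge\Psi(\eps,b)\ \big(d(y_n,y_{n+1})\le d(x_n,x_{n+1})\le\eps\big)
\]
in each of the following situations.
\begin{itemize}
\item[(i)] $X$ is $UCW$-hyperbolic with monotone modulus $\eta$, each $T_i$ is as in Lemma \ref{modUCW}, $\kappa$ is the larger of the two constants, and
\[
\Psi(\eps,b):=\left\lceil\frac{4\kappa}{\eta\left(4b,\frac{\eps}{48b}\right)}\right\rceil .
\]
\item[(ii)] $X$ is a CAT$(0)$ space, each $T_i$ is $\alpha_i$-firmly nonexpansive in the sense of {\rm\cite{BLL}}, $\kappa$ is the larger of the two constants from Lemma \ref{modCAT}, and $\Psi(\eps,b):=\lceil\kappa(48b/\eps)^2\rceil$.
\end{itemize}
One has $\kappa=1$ for firmly nonexpansive mappings in {\rm(i)} and for mappings with property $(P_2)$ in {\rm(ii)}.
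\end{theorem}

\begin{proof}
For $\tau=0$ we have $B=4b$ and $\theta=\eps/(48b)$ in Theorem \ref{main}. Insert the moduli from Lemmas \ref{modUCW} and \ref{modCAT}.
\end{proof}

Convergence follows by a standard argument. In a complete $UCW$-hyperbolic space, every bounded sequence $(u_n)$ has a unique {\it asymptotic center}, that is, a unique minimizer of $z\mapsto\limsup_nd(u_n,z)$ (see \cite[Section 2.2]{ALL}). The sequence {\it $\Delta$-converges} to $c$ if all its subsequences have asymptotic center $c$.

\begin{corollary}
Let $X$ be a complete $UCW$-hyperbolic space and let $T_1,T_2:X\to X$ be strongly nonexpansive. If $(x_n)$ is bounded, then it $\Delta$-converges to a fixed point of $S$.
\end{corollary}

\begin{proof}
Let $c$ be the asymptotic center of a subsequence $(x_{n_j})$. Since $d(x_n,Sx_n)\to0$, we have $\limsup_jd(x_{n_j},Sc)\le\limsup_jd(x_{n_j},c)$. Hence $Sc=c$, and $(d(x_n,c))$ is nonincreasing. If $c'$ is the asymptotic center of another subsequence, it follows that $\lim_nd(x_n,c)=\lim_nd(x_n,c')$. By uniqueness, $c=c'$.
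\end{proof}

We finally allow errors. Let $(x_n)\subseteq C_1$ and $(y_n)\subseteq C_2$ satisfy
\begin{equation}\label{iterr}
d(y_n,T_1x_n)\le\eps_n,\qquad d(x_{n+1},T_2y_n)\le\delta_n\qquad(n\in\N),
\end{equation}
and put $\gamma_n:=\eps_n+\delta_n$. The idea of restarting the exact iteration from a late iterate is taken from \cite[Theorem 3.3]{KLN}.

\begin{theorem}\label{errors}
Let $T_1,T_2$ be strongly nonexpansive with common modulus $L$ and suppose that \eqref{growth} holds. Let $\sum_n\gamma_n\le G$, and let $\chi:(0,\infty)\to\N$ satisfy $\sum_{n\ge\chi(\eps)}\gamma_n\le\eps$ for all $\eps>0$. Then for the sequences in \eqref{iterr} and every $\eps>0$, both $d(x_n,x_{n+1})$ and $d(y_n,y_{n+1})$ are at most $\tau+\eps$ whenever
\[
n\ge\chi(\eps/3)+\Phi(\eps/3,b+2G,\tau,L).
\]
\end{theorem}

\begin{proof}
Nonexpansivity gives $d(x_{n+1},Sx_n)\le\gamma_n$, and by induction
\begin{equation}\label{shadow}
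d(x_{n+j},S^jx_n)\le\sum_{i=n}^{n+j-1}\gamma_i,\qquad d(y_{n+j},T_1S^jx_n)\le\sum_{i=n}^{n+j}\gamma_i .
\end{equation}
Let $N:=\chi(\eps/3)$. Since $d(x_N,S^Nx_0)\le G$, for every $k$ we have
\[
d(x_N,S^kx_N)\le2G+d(S^Nx_0,S^{N+k}x_0)\le b+2G+k\tau .
\]
By Theorem \ref{main}, the steps of $(S^jx_N)_j$ and $(T_1S^jx_N)_j$ have length at most $\tau+\eps/3$ for $j\ge\Phi(\eps/3,b+2G,\tau,L)$. By \eqref{shadow}, the sequences $(x_{N+j})_j$ and $(y_{N+j})_j$ stay within $\eps/3$ of these two sequences, respectively. The triangle inequality finishes the proof.
\end{proof}

\section{Optimality of the rate}

Let $g:[0,\infty)\to[0,\infty)$ be convex and $1$-Lipschitz, and suppose that it vanishes exactly at $0$. Then $g$ is increasing and superadditive. Put
\[
\psi(t):=g(t^2),\qquad\eta_\psi(\theta):=\frac1{10}\,\psi\left(\frac\theta{12}\right).
\]
For any $p\ge2$ one can arrange that $\psi(t)=\frac2pt^p$ on $[0,1]$. One can also make $\psi$ decay at $0$ faster than every power.

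\begin{theorem}\label{lower}
There is a norm on $\C^2$ with modulus of uniform convexity $\eta(r,\theta)=\eta_\psi(\theta)$ and with the following property. For each $\eps\in(0,1/24]$ there are firmly nonexpansive linear mappings $T_1,T_2:\C^2\to\C^2$ and a unit vector $x_0$ such that the iteration \eqref{it} satisfies
\[
\|x_n-x_{n+1}\|>\eps\qquad\text{whenever}\qquad n+1<\frac1{20\,\eta_\psi(48\eps)}.
\]
\end{theorem}

\begin{proof}
For $z=(z_1,z_2)\in\C^2$ let $|z|_\infty:=\max\{|z_1|,|z_2|\}$ and
\[
F(z):=|z|_\infty^2+g(|z_1-z_2|^2).
\]
The function $F$ is convex, strictly increasing along rays from $0$, and invariant under multiplication by scalars of modulus one. Also $|z|_\infty^2\le F(z)\le5|z|_\infty^2$. So $\{F\le1\}$ is the unit ball of a complex norm, whose unit sphere is $\{F=1\}$, and $|z|_\infty\le\|z\|\le3|z|_\infty$.

We first verify the modulus. Let $\|x\|,\|y\|\le1$ and $\|x-y\|\ge\theta$, and put $z=(x+y)/2$, $v=(x-y)/2$. Apply the parallelogram law to a coordinate in which $|z|_\infty$ is attained, and to the difference of the two coordinates. Since $g$ is convex and superadditive, we get
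\[
1\ge\frac{F(x)+F(y)}2\ge F(z)+\min\{|v_1|,|v_2|\}^2+\psi(|v_1-v_2|).
\]
Now $\min\{|v_1|,|v_2|\}+|v_1-v_2|\ge|v|_\infty\ge\theta/6$, so one of the two summands is at least $\theta/12$. As $\psi(t)\le t^2$, it follows that $1-F(z)\ge\psi(\theta/12)$. Write $z=\|z\|\hat z$ with $\|\hat z\|=1$. Since $|\hat z|_\infty\le1$ and $g$ is $1$-Lipschitz,
\[
1-F(z)=F(\hat z)-F(z)\le5(1-\|z\|^2)\le10(1-\|z\|).
\]
Hence $\|z\|\le1-\eta_\psi(\theta)$, as required.

We now construct the mappings. Let $t:=2\eps$ and choose $\zeta\in\C$ with $|\zeta|=1$ and $|\zeta-1|=t$. Put $x_0:=(1,1)$, which is a unit vector. Choose $s\in(0,1]$ so that $w:=s(\zeta,1)$ is a unit vector. Let $c:=s(\zeta-1)$, let $\beta\ge0$ be the right derivative of $g$ at $|c|^2$, and define
\[
f(z):=sz_2+\beta\,\overline c\,(z_1-z_2).
\]
For every $z\in\C^2$,
\begin{align*}
|z|_\infty^2&\ge|z_2|^2\ge s^2+2s\re(z_2-s),\\
g(|z_1-z_2|^2)&\ge g(|c|^2)+2\beta\re\big(\overline c\,(z_1-z_2-c)\big).
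\end{align*}
Adding gives $F(z)\ge1+2\re f(z-w)$. Thus $\re f$ attains its maximum over the unit ball at $w$, and $\|f\|=f(w)=s^2(1+\beta t^2)$. Therefore
\[
T_1z:=\frac{f(z)}{f(w)}\,w\qquad\text{and}\qquad T_2z:=z_1x_0
\]
are linear projections of norm one. Any such projection $T$ is firmly nonexpansive, because
\[
\|Tz\|=\|T((1-\lambda)z+\lambda Tz)\|\le\|(1-\lambda)z+\lambda Tz\| .
\]

With $q:=1/(1+\beta t^2)$ we find $T_1x_0=q(\zeta,1)$ and $Sx_0=q\zeta x_0$. Since $g$ is convex and $|c|\le t$,
\[
1-q\le\beta t^2\le g(|c|^2+t^2)\le\psi(2t)=10\,\eta_\psi(48\eps).
\]
Moreover, $|1-q\zeta|^2=(1-q)^2+qt^2\ge q^2t^2$. By Bernoulli's inequality,
\[
\|x_n-x_{n+1}\|=q^n|1-q\zeta|\ge q^{n+1}t\ge2\eps\big(1-10(n+1)\eta_\psi(48\eps)\big),
\]
and the claim follows.
\end{proof}

For this space, let $N(\eps)$ be the least rate of asymptotic regularity which is valid for all pairs of firmly nonexpansive mappings and all starting points within distance $1$ of a fixed point of $S$. Theorem \ref{lower} and Theorem \ref{rates}(i) with $b=2$ give
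\[
\frac1{20\,\eta_\psi(48\eps)}-1\le N(\eps)\le\left\lceil\frac4{\eta_\psi(\eps/96)}\right\rceil\qquad(0<\eps\le1/24).
\]
In particular, for every $p\ge2$ the order $\eps^{-p}$ is optimal in the class of spaces with a modulus of power type $p$. We make no claim of optimality for the dependence of our rates on $\kappa$ or on $\tau$.

\begin{remark}
None of the following three hypotheses of Theorem \ref{rates}(i) can be dropped, even if one asks only for asymptotic regularity.

(i) {\it Uniform convexity.} On $\R^2$ with the maximum norm, $T_1(s,t):=(s,s)$ and $T_2(s,t):=(-t,t)$ are projections of norm one, hence firmly nonexpansive. For $x_0=(1,-1)$ one has $x_n=(-1)^nx_0$.

(ii) {\it Axiom {\rm(W4)}.} Regard the round sphere $\mathbb S^3$ as the group of unit quaternions, and let $0<\varphi<\pi/8$. The closed ball $X$ of radius $2\varphi$ about $1$ is a CAT$(1)$ space of diameter less than $\pi/2$, so it is $2$-uniformly convex (see \cite[Section 2]{ALN}). Let $C_1$ and $C_2$ be the closed balls of radius $\varphi$ about $1$ and $e^{i\varphi}$, and put $T_1x:=e^{i\varphi}x$ and $T_2y:=ye^{-i\varphi}$. Then
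\[
(1-\lambda)x+\lambda T_1x=e^{i\lambda\varphi}x,\qquad(1-\lambda)y+\lambda T_2y=ye^{-i\lambda\varphi}.
\]
Left and right multiplications are isometries, so $T_1$ and $T_2$ satisfy the inequality defining firm nonexpansivity with equality. But $Sx=e^{i\varphi}xe^{-i\varphi}$ is an isometry of $C_1$ which fixes $1$ and is not the identity. It is therefore not asymptotically regular.

(iii) {\it The number of mappings.} The example of Lytchak and Petrunin \cite{LP} consists of three metric projections in a complete CAT$(0)$ space. Their composition has bounded orbits and is not asymptotically regular.
\end{remark}

\end{document}
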